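# How Many Channels Does Exact Weight Space Alignment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep-Align (Navon et al., 2024) aligns two neural networks by embedding their neurons with a shared equivariant encoder and matching the embeddings. It is known to be exact when one input is a permuted copy of the other. We extend exactness to adversarial perturbations and determine its cost. Suppose the perturbation of a network is at most $\rho$ times its distance from the nearest other point of its orbit, so that the optimal alignment is unique for $\rho<1/2$. For inputs of fixed depth with at least two hidden layers, all of width $w$, and for $\rho$ bounded away from $1/2$, we prove that $\exp(\Theta(\rho^2w))$ channels are necessary and sufficient, up to a polynomial factor. Polynomially many channels therefore suffice precisely when $\rho=O(\sqrt{\log w/w})$. The upper bound rests on a new count of the near-symmetries of an arbitrary weight vector. We also show that Deep-Align can return the optimal alignment of arbitrary pairs whose optimum has an inverse-polynomial margin, and that the number of channels needed then rises to $\exp(\tilde\Theta(w^2))$.

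## 1 Introduction

Reordering the hidden neurons of a network changes its weights but not its function. Before two networks are averaged or compared, their neurons must therefore be put in correspondence. Finding the best correspondence is the weight alignment problem, which is NP-hard (Ainsworth et al., 2023).

Navon et al. (2024) proposed to learn this correspondence. Their architecture, Deep-Align, encodes each network separately into one vector in $\mathbb R^d$ per neuron, and then solves a linear assignment problem on the cosine similarities. They proved two guarantees. The architecture can reproduce the activation matching heuristic (their Proposition 5.1). With $d\ge2$ channels and analytic activations, it is *exact for perfect alignments*: for almost every input $v$ and almost every parameter vector, it correctly aligns $v$ with each permuted copy of $v$ (their Proposition 5.2).

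Neither guarantee says that the output is optimal when the optimal objective is positive. Continuity extends the second one to some neighborhood of each generic input, but gives no control on the size of that neighborhood. It is also unclear that positive objectives can be handled in general, since the two networks interact only through $d$-dimensional inner products.

This paper proves exactness for all perturbations up to any fixed fraction of the radius within which the optimal alignment is guaranteed to be unique. One choice of parameters serves all networks in any given compact set with distinct biases, and the number of channels does not depend on that set. We then prove a lower bound with the same exponent, up to a constant factor. The lower bound holds for every equivariant encoder, whatever its size or numerical precision. Finally, we treat pairs that need not be close, for which Deep-Align can compute the true optimum in place of a heuristic.

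### 1.1 Previous work

The closest results are the two propositions of Navon et al. (2024) above. Dayan et al. (2026) proved that equivariant weight-space networks are universal on inputs with distinct biases. Their theorem concerns maps of a single network. It does not say whether alignment factors through inner products, or in what dimension. Recovery under noise is well studied for *random* graph matching (Ganassali, 2020; Wu et al., 2022), whereas both the network and the noise are worst-case here. Our upper bound adapts the periodic Gaussian method from lattice decoding (Aharonov and Regev, 2005), and our main lower bound adapts the quotients of the cube used by Khot and Naor (2006). Appendix A gives further credits.

## 2 Preliminaries

**Weight spaces.** An MLP with $M\ge 2$ layers and widths $d_0,\dots,d_M$ has a weight vector $v=[W_m,b_m]_{m\in[M]}$ in $\mathcal V=\mathbb R^N$. We assume that every hidden width is at least $2$. Let $I$ be the set of hidden neurons, let $n=|I|$, and let $w_{\max}$ be the largest hidden width. The letters $C,c$ denote positive absolute constants whose values may change.

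**Symmetries.** The group $G=S_{d_1}\times\dots\times S_{d_{M-1}}$, with identity $e$, permutes $I$. An element $g=(P_1,\dots,P_{M-1})$ acts on $\mathcal V$ by $W_m\mapsto P_mW_mP_{m-1}^T$ and $b_m\mapsto P_mb_m$, where $P_0$ and $P_M$ are identities. This action permutes coordinates, so it preserves the Euclidean norm.

**General position.** Following Dayan et al. (2026), $v$ is in *general position* if the biases within each hidden layer are distinct. Such vectors form an open set $\mathcal V_{\rm gp}$ of full measure.

**DWSNets.** A DWSNet (Navon et al., 2023) alternates arbitrary affine $G$-equivariant maps between spaces $\mathcal V^{c_1}\to\mathcal V^{c_2}$ with a pointwise activation. The exponents $c_1,c_2$ are the numbers of channels. We allow ReLU or any non-affine analytic activation.

## 3 The weight alignment problem and its near-symmetries

**The weight alignment problem.** The optimal alignment of $v$ and $v'$ is
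$$\mathcal G(v,v')=\operatorname{argmin}_{k\in G}\|v-kv'\|^2 .$$
It has *margin* $\gamma>0$ if every other $k$ has an objective larger by at least $\gamma$. Define
$$|g|_v=\|v-gv\|,\qquad \Delta(v)=\min_{g\ne e}|g|_v .$$
We have $|g^{-1}|_v=|g|_v$ and $|gk|_v\le|g|_v+|k|_v$. The function $\Delta$ is $G$-invariant, $2$-Lipschitz, and positive on $\mathcal V_{\rm gp}$. We call $(v,v')$ *$\rho$-perfect* if
$$\min_{k\in G}\|v-kv'\|\le\rho\,\Delta(v).$$
Perfect alignments are the case $\rho=0$.

**Proposition 3.1.** *If $\Delta(v)>0$ and $\rho<1/2$, every $\rho$-perfect pair $(v,v')$ has a unique optimal alignment. For every such $v$, this fails at $\rho=1/2$.*

**Counting near-symmetries.** The competitors of the optimal alignment come from permutations for which $|g|_v$ is not much larger than $\Delta(v)$. The group can have $\exp(\Theta(n\log n))$ elements, but only exponentially many of them can be such near-symmetries.

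**Proposition 3.2** (Near-symmetries are few). *Let $v$ be any weight vector with $\Delta(v)>0$.*

*(a) At most $2^{Cn}$ elements $g\in G$ satisfy $|g|_v\le n^{1/3}\Delta(v)$.*

*(b) For $t\ge1$, at most $\big(1+M(w_{\max}!)^2\big)^{4t^2}$ elements satisfy $|g|_v\le t\Delta(v)$.*

*Consequently, for $h=C\min\{n,\ w_{\max}\log w_{\max}+\log M\}$,*
$$\sum_{g\ne e}\exp\!\Big(-h\,\frac{|g|_v^2}{\Delta(v)^2}\Big)\le\frac1{4n}.\tag{1}$$

The trivial bound on $|G|$ gives only $h=O(n\log n)$. Part (a) removes the logarithm, which is what makes our main bounds match. The factor $n^{1/3}$ cannot be raised to $\sqrt n$: if $M=2$, $W_1$ is the identity and all other parameters vanish, then all $n!$ permutations satisfy $|g|_v\le\sqrt{n/2}\,\Delta(v)$.

## 4 Deep-Align

**Architecture.** An *encoder with $d$ channels* assigns a vector $a_i(v)\in\mathbb R^d$ to each hidden neuron $i$, so that $a_{gi}(gv)=a_i(v)$ for all $g\in G$. In Deep-Align, the encoder is the hidden-bias component of the output of a DWSNet. Writing $\hat a=a/\|a\|$, the prediction at inference time is
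$$F(v,v')=\operatorname{argmax}_{k\in G}\sum_{j\in I}\big\langle\hat a_{kj}(v),\hat a_j(v')\big\rangle .\tag{2}$$
We omit the positive scale factor of the original, which does not affect the maximizer. The statement $F(v,v')=k$ will always mean that the features are nonzero and that $k$ is the unique maximizer.

**Exactness.** An encoder is *$\rho$-exact on $K\subset\mathcal V$* if $F(v,v')=\mathcal G(v,v')$ for all $\rho$-perfect pairs in $K\times K$. Let $d^*(\rho)$ be the least $d$ such that, for every compact $K\subset\mathcal V_{\rm gp}$, some instance of Deep-Align with $d$ output channels is $\rho$-exact on $K$.

**Hidden channels.** The next statement adds a width bound to the universality theorem of Dayan et al. (2026). It shows that our upper bounds control every layer of the encoder.

**Proposition 4.1.** *Let $K\subset\mathcal V_{\rm gp}$ be compact and $G$-invariant. Every continuous encoder on $K$ with $d$ channels is a uniform limit of DWSNet encoders that have at most $N+d+6$ channels in every layer.*

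## 5 Theoretical analysis

**Exactness for imperfect alignments.** Our main result covers the whole range of $\rho$ allowed by Proposition 3.1.

**Theorem 5.1** (Deep-Align is exact under adversarial noise). *Let $0\le\rho<1/2$, let $K\subset\mathcal V_{\rm gp}$ be compact, and let $h\ge1$ satisfy (1) for all $v\in K$. There is an instance of Deep-Align that is $\rho$-exact on $K$ and has at most*
$$C\,n^2N\log(Nh)\,\exp\!\Big(\frac{C\rho^2h}{(1-2\rho)^3}\Big)$$
*channels in every layer. For every $K$ one may take $h=C\min\{n,\ w_{\max}\log w_{\max}+\log M\}$.*

The proof averages a Gaussian kernel over $G$ and uses (1) to show that the optimal alignment dominates the average. It then reduces the dimension locally, so that the size of $K$ plays no role.

Some sets admit a much smaller $h$. Suppose that, on $K$, every $g$ moving $s$ neurons has $|g|_v^2\ge\alpha s\Delta(v)^2$, where $0<\alpha\le1$. With $h=3\alpha^{-1}\log n$, the sum in (1) is at most $\sum_{s\ge2}n^{-2s}\le1/(4n)$. For fixed $\alpha$, polynomially many channels then handle every fixed $\rho<1/2$. In the worst case, the exponential factor is unavoidable.

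**Theorem 5.2** (Matching lower bound). *Suppose that two adjacent hidden layers have width at least $w$, and let $0\le\rho<1/2$. There is a compact $K\subset\mathcal V_{\rm gp}$ such that every encoder that is $\rho$-exact on $K$ has*
$$d\ge\tfrac12\exp(c\rho^2w).$$
*This holds even if the encoder is discontinuous and is required to be correct only on Lebesgue almost every $\rho$-perfect pair in $K\times K$.*

The two theorems combine as follows.

**Corollary 5.3** (The cost of exactness). *Fix $M\ge3$ and $\rho_0<1/2$, and let all hidden layers have width $w$. For $0\le\rho\le\rho_0$,*
$$c\rho^2w-1\ \le\ \log d^*(\rho)\ \le\ C'\rho^2w+C\log N,$$
*where $C'$ depends only on $M$ and $\rho_0$. If $d_0,d_M\le w^{O(1)}$, then $d^*(\rho)$ is polynomial in $w$ if and only if $\rho=O(\sqrt{\log w/w})$.*

For unbounded depth, the same theorems determine the coefficient of $\rho^2$ up to a factor $O(\log w)$.

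**Exactness for arbitrary pairs.** Proposition 5.1 of Navon et al. (2024) reproduces activation matching on pairs where that heuristic has a margin. The analogous statement holds for the optimal alignment itself, and we can bound its cost from both sides.

**Theorem 5.4** (Deep-Align can compute the optimal alignment).

*(a) Let $K\subset\mathcal V_{\rm gp}$ be a compact subset of the unit ball, and let $0<\gamma\le1$. Some instance of Deep-Align with $d\le n(1+64/\gamma)^N$ satisfies $F=\mathcal G$ on all pairs in $K\times K$ with margin $\gamma$.*

*(b) Suppose that two adjacent hidden layers have width at least $w\ge C$. There is a finite set $K\subset\mathcal V_{\rm gp}$ in the unit ball such that every encoder with $F=\mathcal G$ on all pairs in $K\times K$ with margin $N^{-C}$ has $d\ge2^{cw^2}$.*

When the depth is fixed and all widths are $\Theta(w)$, the optimal $\log d$ at margin $N^{-C}$ thus lies between $\Omega(w^2)$ and $O(w^2\log w)$.

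## 6 Conclusion

**Limitations.** Our upper bounds assert that suitable parameters exist. They do not bound the depth of the encoder or show that training finds these parameters. At $\rho=0$, the result of Navon et al. (2024) uses fewer channels and holds for almost all parameters. Our lower bounds concern inner-product similarities, as used in Deep-Align, and not general learned similarities. Logarithmic gaps in the exponent remain for unbounded depth and in Theorem 5.4.

**Summary.** Deep-Align can be exact at every noise level below the uniqueness radius, and on arbitrary pairs with a margin. At fixed depth and relative noise $\rho\le\rho_0<1/2$, the optimal number of channels is $\exp(\Theta(\rho^2w))$ up to a polynomial factor.

## Appendix A. More previous work

**Decoding with preprocessing.** In an $n$-dimensional lattice, sampling the periodic Gaussian allows decoding up to about $\sqrt{\log n/n}$ times the minimum distance with polynomial advice (Aharonov and Regev, 2005; Liu et al., 2006; Dadush et al., 2014). This is the model for Theorem 5.1. For lattices, a volume argument bounds the number of short vectors. Here it would give an exponent $N$, which is typically quadratic in the width, and Proposition 3.2 takes its place. Combining random projections with the local lemma is an idea from local metric embeddings (Abraham et al., 2009).

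**Obstructions to embeddings.** Permutation actions generally admit no continuous canonicalization (Dym et al., 2024), and weighted graphs modulo relabeling have unbounded Euclidean distortion (Blum-Smith et al., 2025). These results do not bound the dimension needed for matching. Theorem 5.2 combines the Fourier argument of Khot and Naor (2006), the parity gadget of Cai et al. (1992), and the inequality of Welch (1974). Siamese encoders followed by linear assignment are also used for graph matching (Azizian and Lelarge, 2021).

## Appendix B. Proofs for Section 3

We write $|g|$ for $|g|_v$.

**Proof of Proposition 3.1.** If $\|v-kv'\|\le\rho\Delta(v)$ and $g\ne e$, then
$$\|v-gkv'\|\ge|g|-\|v-kv'\|\ge(1-\rho)\Delta(v)>\rho\Delta(v).$$
For the second claim, take $g$ with $|g|=\Delta(v)$ and $v'=(v+gv)/2$. Both $e$ and $g^{-1}$ attain distance $\Delta(v)/2$. By the triangle inequality, no element does better. ∎

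The proof of Proposition 3.2(a) converts many near-symmetries into exact symmetries of a colored graph. It uses two published results.

**Lemma B.1** (Kempe et al., 2007, Theorem A). *If every non-identity element of $H\le S_n$ moves at least $\log_2n$ points, then $|H|\le2^{10n}$.*

**Lemma B.2** (Bartal, 1996). *For every $\eta>0$, a pseudometric space with at most $n$ points has a random partition into sets of diameter at most $\eta$ that separates any two points at distance $r$ with probability at most $Cr\log n/\eta$.*

**Proof of Proposition 3.2(a).** Scale $v$ so that $\Delta(v)=1$. We may assume that $n$ is larger than an absolute constant. Set
$$t=n^{1/3},\quad \ell=\log_2n,\quad D=\ell^3,\quad \xi=\ell^{-3},\quad \eta=\ell^{-4},\quad A=\{g:|g|\le t\}.$$
Collect the weights between hidden neurons in a symmetric matrix $W\in\mathbb R^{I\times I}$, which is zero on pairs that are not in adjacent layers. Let $x_a$ collect the bias of neuron $a$ and its weights to input and output neurons. Then
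$$|g|^2=\sum_a\|x_a-x_{ga}\|^2+\sum_{\{a,b\}}(W_{ab}-W_{ga,gb})^2 .\tag{3}$$

We use the following pigeonhole argument twice.

> **(P)** Let $B\subset G$ be nonempty, and let $f$ be a function on $I$ or on $I\times I$. Suppose that, on average over $g\in B$, the functions $f\circ g$ and $f$ differ at no more than $n^{0.9}/2$ arguments. Then there is $g_0\in B$ such that at least $|B|/2^{n+1}$ elements of $Bg_0^{-1}$ preserve $f$.

Indeed, at least half of the $g\in B$ change at most $n^{0.9}$ values. These give at most $(1+n^4)^{n^{0.9}}\le2^n$ distinct functions $f\circ g$. If $f\circ g=f\circ g_0$, then $gg_0^{-1}$ preserves $f$.

*Step 1: a sample of neurons.* Put each neuron in a set $S$ independently with probability $1/\ell$. For a pair $a,a'$, let
$$z_b=\min\{1,(W_{ab}-W_{a'b})^2/\eta^2\}.$$
If $\sum_bz_b>D$, then $\sum_{b\in S}z_b$ has mean greater than $\ell^2$. By the Chernoff bound, it is at most $1$ with probability at most $e^{-\ell^2/8}$. By a union bound, we can fix $S$ with $|S|\le2n/\ell$ such that, for all $a,a'$,
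$$\sum_{b\in S}(W_{ab}-W_{a'b})^2\le\eta^2\quad\Longrightarrow\quad\sum_bz_b\le D.$$
For a pair satisfying the left side, the set $Z_{aa'}=\{b:|W_{ab}-W_{a'b}|>\eta\}$ therefore satisfies
$$|Z_{aa'}|\le D,\qquad\sum_{b\notin Z_{aa'}}(W_{ab}-W_{a'b})^2\le D\eta^2.\tag{4}$$

Elements of $A$ have at most $n^{|S|}\le4^n$ distinct restrictions to $S$. Take those with the most common restriction, and multiply them on the left by the inverse of one of them. This gives a set $B_1$ of at least $|A|/4^n$ permutations that fix $S$ pointwise and have $|g|\le2t$.

*Step 2: classes of neurons.* Let $y_a=(x_a,(W_{ab})_{b\in S})$. For $g\in B_1$, equation (3) gives $\sum_a\|y_a-y_{ga}\|^2\le4t^2$, and hence $\sum_a\|y_a-y_{ga}\|\le2t\sqrt n$.

Apply Lemma B.2 to the points $y_a$ in each layer, and call the resulting parts *classes*. For each $g\in B_1$, the expected number of neurons that $g$ sends to a different class is at most $C\ell t\sqrt n/\eta\le n^{0.9}/2$. Fix a partition for which this bound holds on average over $B_1$. By (P), there is a set $B_2$ of at least $|B_1|/2^{n+1}$ permutations that preserve every class and have $|g|\le4t$.

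Any two neurons $a,a'$ in one class satisfy $\|x_a-x_{a'}\|\le\eta$ and (4).

*Step 3: a sparse residual.* Choose a representative of each class, uniformly and independently, and write $\bar a$ for the representative of the class of $a$. Define
$$R_{ab}=W_{ab}-W_{\bar a\bar b},\qquad E=\{(a,b):|R_{ab}|>2\eta\}.$$
If $(a,b)\in E$, then $a$ and $b$ lie in different layers, and either $b\in Z_{a\bar a}$ or $\bar a\in Z_{b\bar b}$. The first alternative accounts for at most $nD$ pairs. For the second, fix $b$ and condition on $\bar b$. The expected number of $a$ in other layers with $\bar a\in Z_{b\bar b}$ is at most
$$\sum_{\text{classes }X}|X|\cdot\frac{|X\cap Z_{b\bar b}|}{|X|}\le D.$$
We can thus fix representatives with $|E|\le2nD$. Every class-preserving $g$ satisfies
$$R_{ab}-R_{ga,gb}=W_{ab}-W_{ga,gb}.\tag{5}$$

*Step 4: colors of pairs.* Choose $\omega$ uniformly in $[\xi/4,3\xi/4]$, and color $(a,b)$ by $f(a,b)=\lfloor(R_{ab}+\omega)/\xi\rfloor$. Since $2\eta<\xi/4$, all pairs outside $E$ get color $0$. Two pairs whose residuals differ by $r$ get different colors with probability at most $2r/\xi$.

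For $g\in B_2$, the functions $f\circ g$ and $f$ can differ only on $E\cup g^{-1}E$, which has at most $4nD$ elements. By (3), (5) and Cauchy–Schwarz, the expected number of differences is at most
$$\frac2\xi\sqrt{4nD}\cdot\sqrt2\,|g|\le n^{5/6}\ell^{C}\le n^{0.9}/2.$$
Fix $\omega$ for which this holds on average over $B_2$. Let $H\le G$ be the subgroup preserving every class and the coloring $f$. By (P), $|H|\ge|B_2|/2^{n+1}$.

*Step 5: $H$ has no element of small support.* Suppose $\sigma\in H$ has support $T$ with $|T|\le\ell$. By (3),
$$|\sigma|^2\le\sum_{a\in T}\Big(\|x_a-x_{\sigma a}\|^2+\sum_b(W_{ab}-W_{\sigma a,\sigma b})^2\Big).$$
Fix $a\in T$. Each term with $b\in T\cup Z_{a,\sigma a}$ is at most $\xi^2$, by (5) and because $\sigma$ preserves colors. All other $b$ are fixed by $\sigma$, so by (4) their terms sum to at most $D\eta^2$. Hence
$$|\sigma|^2\le\ell\big(\eta^2+(\ell+D)\xi^2+D\eta^2\big)<1.$$
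Since $\Delta(v)=1$, this forces $\sigma=e$. Lemma B.1 now gives $|H|\le2^{10n}$, and so $|A|\le4^n\,2^{2n+2}\,|H|\le2^{14n+2}$. ∎

**Proof of Proposition 3.2(b) and of (1).** Again let $\Delta(v)=1$. Write $|g|^2=\sum_{m=1}^Mq_m(g)$, where $q_m(g)$ is the contribution of $(W_m,b_m)$. It depends only on $P_{m-1}$ and $P_m$.

Add up the $q_m(g)$ in order. Whenever the running sum reaches at least $1/4$, mark the current index $m$, record $(m,P_{m-1},P_m)$, and reset the sum to zero. If $|g|\le t$, there are at most $4t^2$ marks. There are thus at most $Y^{4t^2}$ possible lists of records, where $Y=1+M(w_{\max}!)^2$.

Suppose $g$ and $g'$ have the same list, and let $a+1,\dots,b$ be a maximal run of unmarked indices. Then $g$ and $g'$ agree on layers $a$ and $b$. Let $k$ equal $g^{-1}g'$ on the layers strictly between $a$ and $b$, and the identity elsewhere. Only the blocks $a+1,\dots,b$ contribute to $|k|$, and the triangle inequality on these blocks gives $|k|<\frac12+\frac12$. Hence $k=e$. Every hidden layer is either recorded or interior to a run, so $g=g'$. This proves (b).

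By (a), the sum in (1) is at most $2^{Cn}e^{-h}+n!\,e^{-hn^{2/3}}$. This is at most $1/(4n)$ when $h$ is a large enough multiple of $n$. By (b), the sum is also at most $\sum_{j\ge1}Y^{4(j+1)}e^{-hj}$. This is at most $1/(4n)$ for $h=8\log Y+\log(8n)$, which is $O(w_{\max}\log w_{\max}+\log M)$. ∎

## Appendix C. Proofs for Section 4

We use the following theorem of Kidger and Lyons (2020). Let the activation be continuous and non-affine, and continuously differentiable with nonzero derivative at some point. Then MLPs of width $p+q+2$ and arbitrary depth are uniformly dense in $C(X;\mathbb R^q)$ for every compact $X\subset\mathbb R^p$.

**Proof of Proposition 4.1.** Let $t_i$ be the bias of neuron $i$ if it is hidden, and its index if it is an input or output neuron. Let $J(v)\in\mathbb R^N$ list the invariants
$$\sum_{i,j}t_i^{\,p}(W_m)_{ij}\,t_j^{\,q},\qquad\sum_it_i^{\,p}(b_m)_i\qquad(m\in[M],\ 0\le p<d_m,\ 0\le q<d_{m-1}).$$
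For a hidden layer, the second family consists of the power sums of degrees $1,\dots,d_m$ of the biases, so it determines the set of biases. On $\mathcal V_{\rm gp}$ the Vandermonde matrices of the $t_i$ are invertible. Hence $J(v)$ determines $v$ up to $G$.

Let $m(i)$ be the layer of $i$. By equivariance, the triple $(m(i),t_i,J(v))$ determines $a_i(v)$. A continuous surjection from a compact space onto a Hausdorff space is a quotient map. Therefore $a_i(v)=\Psi(m(i),t_i,J(v))$ for a continuous function $\Psi$ on a compact subset of $\mathbb R^{N+2}$.

We build the network in four stages.

1. An affine equivariant map writes four numbers at each position of $\mathcal V$: the number of its weight or bias block, its value, and the labels $t_i,t_j$ of its neurons. At bias positions we put $t_j=0$.
2. An MLP of width $N+6$, applied at every position, approximates that position's contribution to each of the $N$ sums. At a hidden bias position, one of these contributions is $t_i$.
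3. An affine equivariant map sums over positions and writes the resulting approximation of $(m(i),t_i,J(v))$ at each hidden bias position.
4. An MLP of width $N+d+4$, applied at every position, approximates $\Psi$.

After merging consecutive affine maps, this is a DWSNet. Choose the second MLP first. It is uniformly continuous on bounded sets, so a sufficiently accurate first MLP gives any desired total error. ∎

## Appendix D. Proofs for Section 5

### D.1 From kernels to encoders

In the upper bounds we may assume that $K$ is $G$-invariant, because replacing $K$ by $GK$ preserves all hypotheses. We say that an encoder has *correct signs* at $(v,v')$ if, for all $i,j$ in a common hidden layer, $\langle a_i(v),a_j(v')\rangle$ is positive when $i=j$ and negative when $i\ne j$.

**Lemma D.1.** *Suppose a continuous encoder on $K$ with $d$ channels has correct signs on a compact set $\mathcal P\subset K\times K$. Then some instance of Deep-Align, with $d$ output channels and at most $N+d+6$ channels in every layer, satisfies $F(v,v')=k$ whenever $(v,kv')\in\mathcal P$.*

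*Proof.* Strict inequalities on a compact set survive the approximation in Proposition 4.1. Since $a_j(v')=a_{kj}(kv')$, the similarity of $a_i(v)$ and $a_j(v')$ is positive if $i=kj$ and negative otherwise. So $k$ is the unique maximizer in (2). ∎

For $i$ in hidden layer $m$, let $e_i\in\mathbb R^I$ be the indicator of $i$ minus $1/d_m$ times the indicator of that layer. Within a layer, $\langle e_i,e_j\rangle=\mathbf 1[i=j]-1/d_m$.

**Lemma D.2.** *Let $U\subset\mathcal V_{\rm gp}$ be finite and $G$-invariant. Let $\Phi\ge0$ be a positive semidefinite kernel on $U$ with $\Phi(gu,gu')=\Phi(u,u')$. Define*
$$\Gamma\big((u,i),(u',j)\big)=\sum_{g\in G}\Phi(u,gu')\,\langle e_i,e_{gj}\rangle .$$
*Then $\Gamma$ is positive semidefinite, and is unchanged when $G$ acts on either argument alone. Suppose further that*
$$\sum_{g\ne e}\Phi(u,gu')\le\frac{\Phi(u,u')}{2n}.\tag{6}$$
*Then, for $i,j$ in one layer, $\Gamma((u,i),(u',j))$ is at least $\Phi(u,u')/(2n)$ if $i=j$, and at most $-\Phi(u,u')/(2n)$ if $i\neq j$.*

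*Proof.* The product $\Phi(u,u')\langle e_i,e_j\rangle$ is positive semidefinite and invariant under the simultaneous action of $G$. The kernel $\Gamma$ is $|G|$ times its average over independent actions on the two arguments. This proves the first claims.

The term $g=e$ is at least $\Phi(u,u')/2$ if $i=j$, and at most $-\Phi(u,u')/n$ otherwise. By (6), the remaining terms total at most $\Phi(u,u')/(2n)$ in absolute value. As $n\ge2$, the bounds follow. ∎

### D.2 Exactness for imperfect alignments

**Proof of Theorem 5.1.** Set
$$\kappa=1-2\rho,\quad\delta=\frac{\kappa^2}{100\sqrt h},\quad\rho'=\rho+5\delta,\quad\Lambda=\frac4\kappa,\quad\lambda=\frac{2h}\kappa .$$
Then $1-2\rho'\ge\kappa/2$. Write $\operatorname{dist}(u,u')=\min_g\|u-gu'\|$.

*Step 1: a net.* Choose a maximal set $U_0\subset K$ whose distinct points satisfy
$$\operatorname{dist}(u,u')\ge\delta\min\{\Delta(u),\Delta(u')\}.$$
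It is finite, since $K$ is compact and $\Delta$ has a positive minimum on $K$. Put $U=GU_0$. By maximality, every $v\in K$ has some $u\in U$ with $\|v-u\|<\delta\Delta(v)$. Call an ordered pair $(u,u')\in U\times U$ *close* if $\|u-u'\|\le\rho'\Delta(u)$.

*Step 2: a kernel.* For $s>0$ and $z\in\mathbb R^N$, let
$$\varphi_s(z)=\exp\!\big(-\lambda\|z\|^2/s^2\big)\prod_{l=1}^N\Big(1-\frac{|z_l|}{\sqrt N\Lambda s}\Big)_+ .$$
Each factor is a positive definite function, so the product is too. Let $S(u)=\{s\in2^{\mathbb Z}:s\le\Delta(u)\le\Lambda s\}$, which has at most $\Lambda$ elements. Define
$$\Phi(u,u')=\sum_{s\in S(u)\cap S(u')}\varphi_s(u-u').$$
This kernel is nonnegative, positive semidefinite and invariant.

Let $(u,u')$ be close. Then $\kappa/2\le\Delta(u')/\Delta(u)\le2$, so the largest power of two not exceeding $\min\{\Delta(u),\Delta(u')\}$ lies in $S(u)\cap S(u')$. For every $s$ in this intersection, $\|u-u'\|_1\le\sqrt N\Lambda s/2$. The product over $l$ in $\varphi_s(u-u')$ is therefore at least $1/2$, and
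$$\Phi(u,u')\ge\mu:=\tfrac12\exp\!\big(-32h\rho'^2/\kappa^3\big).\tag{7}$$
For $g\ne e$ we have $\|u-gu'\|\ge|g|_u-\|u-u'\|$ and $\|u-u'\|\le\rho'|g|_u$. It follows that
$$\|u-gu'\|^2\ge\|u-u'\|^2+\tfrac\kappa2|g|_u^2 .$$
Since $s\le\Delta(u)$, we obtain
$$\varphi_s(u-gu')\le2\varphi_s(u-u')\exp\!\big(-h|g|_u^2/\Delta(u)^2\big).$$
Summing over $s$ and $g$ and using (1) proves (6).

By Lemma D.2 and (7), $\Gamma$ has the correct signs on close pairs, with absolute values at least $\mu/(2n)$. Applying (6) to the close pair $(u,u)$ also shows that the diagonal entries of $\Gamma$ are at most $2\Lambda$.

*Step 3: reducing the dimension.* Take $d$ independent centered Gaussian vectors $Z^1,\dots,Z^d$, indexed by $U_0\times I$, with covariance $\Gamma$. For $u\in U_0$, set
$$a_i(u)=d^{-1/2}\big(Z^1_{u,i},\dots,Z^d_{u,i}\big).$$
Extend $a$ equivariantly to $U$. This is well defined because $G$ acts freely on $U$ and the points of $U_0$ lie in distinct orbits.

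Call $u,u'\in U_0$ *neighbors* if $\Phi(u,gu')\ne0$ for some $g$. Each point is its own neighbor. Neighbors share a scale $s$, so they satisfy
$$\Delta(u')\ge\Delta(u)/\Lambda,\qquad\operatorname{dist}(u,u')\le N\Lambda\Delta(u).$$
Suitable translates of the neighbors of $u$ thus lie in a ball of radius $N\Lambda\Delta(u)$, at mutual distances at least $\delta\Delta(u)/\Lambda$. By comparing volumes, $u$ has at most $L=(1+2N\Lambda^2/\delta)^N$ neighbors.

For each pair of neighbors, consider the bad event that
$$\big|\langle a_i(u),a_j(u')\rangle-\Gamma((u,i),(u',j))\big|\ge\frac\mu{2n}\quad\text{for some }i,j.$$
A product of two centered Gaussians with variances at most $2\Lambda$ has subexponential norm at most $C\Lambda$. By Bernstein's inequality, each bad event has probability at most
$$p=2n^2\exp\!\big(-c\,d\mu^2/(n\Lambda)^2\big).$$
The variables at non-neighbors are uncorrelated, and all variables are jointly Gaussian. Hence the event for $u,u'$ is independent of the collection of all events that involve no neighbor of $u$ or $u'$. At most $2L^2$ events, including itself, lie outside that collection.

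By the Lovász local lemma, all bad events can be avoided if $6pL^2\le1$. This holds for an integer
$$d\le C\,(n\Lambda/\mu)^2\,N\log(Nh/\kappa).\tag{8}$$
Fix such an outcome. By (7), the representatives of a close pair are neighbors. Since $\Gamma$ is invariant in each argument, $a$ has correct signs on all close pairs.

We have $h\rho'^2/\kappa^3\le2h\rho^2/\kappa^3+1$. The remaining factors involving $1/\kappa$ in (8) are bounded when $\rho\le1/4$, and are at most $C\exp(C\rho^2h/\kappa^3)$ otherwise. So $N+d+6$ obeys the bound in the theorem.

*Step 4: interpolation.* For $v\in K$, define
$$\tilde a_i(v)=\sum_{u\in U}\big(\delta\Delta(v)-\|v-u\|\big)_+\,a_i(u).$$
This encoder is continuous and equivariant, and at least one coefficient in the sum is positive. Consider the compact set
$$\mathcal P=\{(v,v')\in K\times K:\|v-v'\|\le\rho\Delta(v)\}.$$
Let $(v,v')\in\mathcal P$, and let $u$ and $u'$ have positive coefficients for $v$ and $v'$ respectively. Using $\Delta(v')\le2\Delta(v)$ and $\Delta(u)\ge(1-2\delta)\Delta(v)$,
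$$\|u-u'\|\le(\rho+3\delta)\Delta(v)\le\frac{\rho+3\delta}{1-2\delta}\,\Delta(u)\le\rho'\Delta(u).$$
So $(u,u')$ is close. By bilinearity, $\tilde a$ has correct signs on $\mathcal P$. Lemma D.1 and Proposition 3.1 complete the proof. ∎

### D.3 The matching lower bound

Both lower bounds use one observation. For two neurons $i_0,i_1$ in the same layer, put
$$\psi(v)=\hat a_{i_0}(v)-\hat a_{i_1}(v).$$
Suppose $F(v,v')=k$ and $k$ preserves $\{i_0,i_1\}$. Comparing $k$ in (2) with its product with the transposition of $i_0$ and $i_1$ gives
$$\langle\psi(v),\psi(v')\rangle>0\ \text{ if $k$ fixes them},\qquad\langle\psi(v),\psi(v')\rangle<0\ \text{ if $k$ swaps them}.\tag{9}$$

We also use the following result of Gallager (1963). There is $\delta_0\in(0,1)$ such that, for every sufficiently large multiple $r$ of $6$, some linear code $\mathcal C\subset\mathbb F_2^r$ defined by $r/2$ parity checks of six bits each has minimum distance at least $\delta_0r$.

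**Proof of Theorem 5.2.** By decreasing $c$, we may assume that $w$ is large. Let $r=6\lfloor w/120\rfloor$, let $\mathcal C$ be a code as above, and let $p=\lfloor\rho^2\delta_0r/4\rfloor$. If $p=0$, the claim is trivial for small $c$, so assume $p\ge1$. In this proof, $|x|$ denotes the Hamming weight of $x\in\mathbb F_2^r$.

*Step 1: a parity with no sparse representation.* The dual code has at most $2^{r/2}$ elements, and a Hamming ball of radius $r/10$ has at most $2^{0.47r}$. So there is $y\in\mathbb F_2^r$ such that every element of $y+\mathcal C^\perp$ has weight greater than $r/10$.

To the checks on $t\in\mathbb F_2^r$ that define $\mathcal C$, add variables $\zeta_1,\dots,\zeta_r$ and the equations
$$\zeta_1=y_1t_1,\qquad\zeta_i=\zeta_{i-1}+y_it_i\quad(2\le i\le r).$$
Solutions of this homogeneous system correspond bijectively to codewords $t$, and they satisfy $\zeta_r=y\cdot t$.

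*Step 2: a network with symmetry group $\mathcal C$.* In the first of the two layers, use two neurons $(\alpha,0),(\alpha,1)$ for each variable $\alpha$. In the second, use one neuron for each equation and each assignment $\pi$ of that equation's variables that satisfies it. Join this neuron with weight $1$ to $(\alpha,\pi(\alpha))$ for every variable $\alpha$ of the equation. The construction uses $4r$ neurons in the first layer and at most $20r\le w$ in the second.

Give distinct integer biases to the following sets, with equal biases inside each set: the pair of each variable, the neurons of each equation, and each unused hidden neuron. Set all other parameters to zero, and call the resulting vector $z$.

A permutation fixing $z$ preserves these sets, so in the first layer it swaps some of the pairs. Such a choice of swaps extends to the second layer exactly when its indicator vector solves all the equations, and the extension is then unique. The stabilizer of $z$ is therefore $\{g_t:t\in\mathcal C\}\cong\mathcal C$. The element $g_t$ swaps $i_0=(\zeta_r,0)$ and $i_1=(\zeta_r,1)$ exactly when $y\cdot t=1$. Every $g$ outside the stabilizer has $\|z-gz\|\ge1$, since $z$ has integer entries.

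For $x\in\mathbb F_2^r$, obtain $v(x)$ from $4\sqrt r\,z$ by adding $1$ to the bias of neuron $(t_i,x_i)$ for each $i\in[r]$. Then
$$g_tv(x)=v(x+t),\qquad\|v(x)-v(x')\|^2=2|x-x'|.$$
An element outside the stabilizer of $z$ moves $v(x)$ by at least $4\sqrt r-2\sqrt r$. Hence $\Delta(v(x))^2\ge2\delta_0r$, and
$$|x-x'|\le2p\quad\Longrightarrow\quad\|v(x)-v(x')\|^2\le\tfrac12\rho^2\Delta(v(x))^2 .\tag{10}$$

*Step 3: general position.* For one representative $x$ of each coset of $\mathcal C$, choose a closed ball $B_x\subset\mathcal V_{\rm gp}$ of positive radius, all of whose points are within $\varepsilon$ of $v(x)$. Let $K$ be the union of the $G$-orbits of these balls. Draw $\tilde v(x)$ uniformly from $B_x$, independently for different representatives, and set $\tilde v(x+t)=g_t\tilde v(x)$ for $t\in\mathcal C$.

Suppose $0<|x-x'|\le2p$. For small $\varepsilon$, (10) shows that $(\tilde v(x),\tilde v(x'))$ is $\rho$-perfect with optimal alignment $e$. Since $2p<\delta_0r$, the points $x,x'$ lie in different cosets, so this pair has an absolutely continuous distribution. An encoder that is correct almost everywhere is thus almost surely correct on all these finitely many pairs. Fix such a draw.

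By (9), the vectors $\psi(\tilde v(x))$ are nonzero. Normalize them to unit vectors $f(x)\in\mathbb R^d$. Equivariance and (9) give
$$f(x+t)=(-1)^{y\cdot t}f(x)\ \ (t\in\mathcal C),\qquad\langle f(x),f(x')\rangle>0\ \ (|x-x'|\le2p).\tag{11}$$

*Step 4: two estimates.* Let $T$ be the Markov operator that resamples one uniformly chosen coordinate of $x$. Its eigenvalue on the character indexed by $\chi\in\mathbb F_2^r$ is $1-|\chi|/r$. By the first part of (11), the Fourier transform of $f$ is supported on $y+\mathcal C^\perp$. Parseval's identity gives
$$\mathbb E_x\|T^pf(x)\|^2\le0.9^{2p}.$$

Now fix $x$, and let $X,X'$ be the endpoints of two independent $p$-step walks from $x$. By the second part of (11), $0<\langle f(X),f(X')\rangle\le1$. Therefore
$$\|T^pf(x)\|^2=\mathbb E\langle f(X),f(X')\rangle\ge\mathbb E\langle f(X),f(X')\rangle^2=\big\|\mathbb E f(X)f(X)^T\big\|_F^2\ge\frac1d .$$
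The last inequality holds because this $d\times d$ matrix has trace $1$. Combining the two estimates, $d\ge(10/9)^{2p}\ge\frac12\exp(c\rho^2w)$. ∎

### D.4 Exactness for arbitrary pairs

**Proof of Theorem 5.4(a).** Let $U_0\subset K$ be a maximal $(\gamma/32)$-separated set, so that $|U_0|\le(1+64/\gamma)^N$. Put $U=GU_0$. Apply Lemma D.2 with
$$\Phi(u,u')=e^{-\beta\|u-u'\|^2},\qquad\beta=2\gamma^{-1}\log(2n|G|).$$
Since $\Gamma$ is invariant in each argument, its rank is at most $d=n|U_0|$. It is therefore the Gram matrix of vectors $a_i(u)\in\mathbb R^d$, and these satisfy $a_{gi}(gu)=a_i(u)$. Define the continuous encoder
$$\tilde a_i(v)=\sum_{u\in U}\big(\gamma/32-\|v-u\|\big)_+\,a_i(u).$$
For each $v\in K$, some coefficient is positive.

Let $\mathcal P$ be the compact set of pairs in $K\times K$ for which $e$ is optimal with margin $\gamma$. Take $(v,v')\in\mathcal P$, and let $u,u'$ have positive coefficients for $v,v'$. All these points lie in the unit ball, so $\|u-gu'\|^2$ and $\|v-gv'\|^2$ differ by at most $\gamma/4$ for every $g$. Thus $e$ is optimal for $(u,u')$ with margin $\gamma/2$, and (6) holds by the choice of $\beta$. Hence $\tilde a$ has correct signs on $\mathcal P$, and Lemma D.1 applies. ∎

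For part (b) we use the theorem of Forster (2002): if $A$ is an $L\times L$ sign matrix with $A_{xy}=\operatorname{sign}\langle f_x,f'_y\rangle$ for vectors in $\mathbb R^d$, then $d\ge L/\|A\|_{\rm op}$.

**Proof of Theorem 5.4(b).** *Step 1: a quadratic program for the inner product.* Let $q$ be the largest power of two not exceeding $w$. Put $s=\lfloor w/4\rfloor$ and $p=\lceil4\log_2w\rceil+1$. Let $b$ be the largest integer with $r:=(b+1)p\le w/4$, so that $b=\Theta(w/\log w)$.

For $x,y\in\{0,\dots,q-1\}^{b\times s}$, let $z_\alpha$ be the inner product of their $\alpha$-th rows. Use $\sigma\in\{\pm1\}^r$ to encode $p$-bit integers $T_0,\dots,T_b$, with bits $(1-\sigma_i)/2$. The integer-valued function
$$E(\sigma)=\sum_{\alpha=1}^b(T_\alpha-z_\alpha)^2+\Big(T_0-\sum_{\alpha=1}^bT_\alpha\Big)^2$$
has a unique zero $\sigma^*$, at which $T_0=\langle x,y\rangle$. Expanding,
$$-E(\sigma)=\text{const}(x,y)+\sum_i\big(\beta_i+\beta_i'z_{\alpha(i)}\big)\sigma_i+\sum_{i,j}J_{ij}\sigma_i\sigma_j .$$
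Here $\alpha(i)$ is the index of the integer containing bit $i$. For the bits of $T_0$ we instead take $\alpha(i)=1$ and $\beta'_i=0$. The coefficients $\beta_i,\beta'_i,J_{ij}$ do not depend on $x,y$ and are bounded by $w^C$.

*Step 2: encoding it as an alignment.* In the first layer, use pairs of neurons $(i,\epsilon)$ with $i\in[r]$ and $\epsilon=\pm1$. In the second, use pairs $(j,\epsilon')$ with $j\in[r]$ and $\epsilon'=\pm1$, together with single neurons $0,\dots,s$. Define networks $v(x)$ and $v'(y)$ by the following weights.

| Weight from $(i,\epsilon)$ to | in $v(x)$ | in $v'(y)$ |
|---|---|---|
| $(j,\epsilon')$ | $\epsilon\epsilon'(J_{ij}+\Lambda_1\mathbf 1[i=j])/4$ | $\epsilon\epsilon'$ |
| $0$ | $\epsilon\beta_i/2$ | $\epsilon$ |
| $l\in[s]$ | $\epsilon\beta'_i\,x_{\alpha(i),l}/2$ | $\epsilon\,y_{\alpha(i),l}$ |

All other weights and the output biases are zero. The two networks have the same hidden biases: each pair, and each other hidden neuron, receives its own multiple of $\Lambda_2$ from $\{\Lambda_2,\dots,n\Lambda_2\}$.

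A permutation $g$ that preserves the biases is given by signs $\sigma,\tau\in\{\pm1\}^r$, where $-1$ means that the corresponding pair of the first or second layer is swapped. For such $g$,
$$\langle v(x),gv'(y)\rangle=\text{const}+\sum_i\big(\beta_i+\beta'_iz_{\alpha(i)}\big)\sigma_i+\sum_{i,j}J_{ij}\sigma_i\tau_j+\Lambda_1\sum_i\sigma_i\tau_i .$$
If $\tau\ne\sigma$, the last sum loses at least $2\Lambda_1$. A permutation that does not preserve the biases loses at least $\Lambda_2^2$ in their inner product. Choose $\Lambda_1$, and then $\Lambda_2$, to be sufficiently large powers of $w$. The unique maximizer is then $\sigma=\tau=\sigma^*$, with a gap of at least $1$. Maximizing this inner product is equivalent to minimizing $\|v(x)-gv'(y)\|^2$.

All these vectors have norm at most $N^C$. Perturb each one slightly into $\mathcal V_{\rm gp}$, and rescale all of them by a common factor into the unit ball. Let $K$ be the resulting finite set. The optimal alignments are unchanged and have margin at least $N^{-C}$.

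*Step 3: the dimension.* Let $i^*$ index the bit of $T_0$ with place value $q/2$, and put $A_{xy}=\sigma^*_{i^*}$. Applying (9) to the first-layer pair $(i^*,\pm1)$ gives
$$A_{xy}=\operatorname{sign}\langle\psi(v(x)),\psi(v'(y))\rangle .$$
The entry $A_{xy}$ is a function of $\langle x,y\rangle$ modulo $q$ that changes sign under a shift by $q/2$. Its Fourier expansion therefore involves only odd frequencies $a$, with coefficients of modulus at most $1$. For odd $a$, the matrix $\big(\exp(2\pi\mathrm i\,a\langle x,y\rangle/q)\big)_{x,y}$ has orthogonal rows of norm $q^{bs/2}$. Hence $\|A\|_{\rm op}\le q^{bs/2+1}$, and Forster's theorem gives
$$d\ge q^{bs/2-1}\ge2^{cw^2}.\qquad∎$$
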